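# The Price of Frozen Variances in Heteroscedastic Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian additive noise model with known constant variances, the true model minimizes variance-weighted least squares over all directed acyclic graphs (DAGs). The ICDH algorithm of Yin et al. (2024) applies this score to heteroscedastic noise: it freezes a variance for every variable in every observation, and then searches over DAGs. We ask what this search finds when the frozen variances are exactly right. We show that one entropy inequality characterizes, up to closure, all joint laws of residual and noise scale that acyclic regression can produce. If each variance varies by at most a factor κ, the worst-case ratio between the loss of a DAG and the loss of the truth is exactly $(1+\log\kappa/\sqrt{2\pi e})^{-2}$. For every κ > 1 there is an identifiable model, in the ICDH architecture, on which every minimizer puts 99% of the variables ahead of one of their parents. No other continuous calibrated loss of at most quadratic growth restores consistency. Finally, the nonparametric version of the two-phase algorithm can cycle forever on two variables.

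## Introduction

Least squares is the default score for continuous DAG learning (Zheng et al. 2020), and it is sensitive to the noise variances. The usual remedy is to divide each squared residual by its variance. Loh and Bühlmann (2014) proved that this works in linear models: if the variances are known up to a common factor, the true DAG uniquely minimizes the weighted loss.

In a heteroscedastic noise model (HNM), a variance depends on the parents of its variable and so changes between observations. Fitting means and variances jointly is difficult. Yin et al. (2024) therefore proposed ICDH, which alternates two phases. Phase I estimates the variance of each entry of the data matrix. Phase II treats these numbers as constants and minimizes weighted least squares over all DAGs.

This design suggests a question that appears to be unasked. **If Phase I were perfect, would Phase II find the causal order, and if not, how far off could it be?** In regression, the true variances are the ideal weights. In a search over graphs, however, they are computed from the true parents, which a candidate graph may treat as descendants. We determine exactly how much a wrong graph can gain from this.

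**Main Contributions:** 1) We characterize the joint laws of residual and true noise scale that acyclic regression can attain (Theorem 1). 2) We derive the sharp worst-case ratio for Phase II, together with a condition under which a wrong order is rejected (Theorem 2). 3) We show that changing the loss does not remove the failure (Theorem 3). 4) We give an explicit identifiable HNM on which the nonparametric two-phase iteration has no fixed point (Theorem 4).

## Related works

Identifiability of HNMs has been studied by Khemakhem et al. (2021), Immer et al. (2023), Yin et al. (2024), Xia et al. (2026) and Chikahara (2026). Our counterexamples are identifiable, so their failure is due to the score.

The closest positive result is Theorem 7 of Loh and Bühlmann (2014), recalled above. They also treat misspecified constant weights under a gap condition. Concomitant estimators learn one constant scale per variable along with a linear model (Mateos et al. 2026).

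The negative results we know for such scores rely on misspecification. Reisach, Seiler, and Weichwald (2021) and Deng et al. (2024) study least squares with the wrong weights. Schultheiss and Bühlmann (2023) show that Gaussian likelihood can prefer a wrong order when the noise is not Gaussian. Table 1 compares the settings.

| Work | Noise law | Variances in the score | Conclusion |
|---|---|---|---|
| Loh and Bühlmann | Any (linear model) | Correct, constant | Truth is optimal |
| Reisach et al.; Deng et al. | Includes Gaussian | Incorrect, constant | Failure examples |
| Schultheiss and Bühlmann | Misspecified | Refitted for each graph | Wrong orders can win |
| This paper | Gaussian, correct | Correct, per observation | Exact attainable region and ratio |

*Table 1: Results on squared-error scores for DAG learning.*

Updating the mean with the variance held fixed is also common in neural regression (Detlefsen, Jørgensen, and Hauberg 2019; Seitzer et al. 2022). There the inputs never exchange roles with the output, so our question does not arise.

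Our tools come from information theory. Entropy identities for regression residuals are standard in causal discovery (Kpotufe et al. 2014). The constant in Theorem 2 is the normalizing sum of Shtarkov (1987). The construction behind Theorem 1 uses covering and packing arguments (El Gamal and Kim 2011) and block Markov coding with backward decoding (Willems and van der Meulen 1985). Describing each block in the next one appears in Choudhuri, Kim, and Mitra (2013), and distortion weights known to the encoder appear in Martinian, Wornell, and Zamir (2008). What we add is a way to realize such a code as a structural equation model whose anticausal regression is the decoder.

## Background and formulation

### Preliminaries

Logarithms are natural. We write $\varphi_s$ for the density of $\mathcal N(0,s^2)$, $h$ for differential entropy, and $h_0=\frac12\log(2\pi e)$. A law without a density has entropy $-\infty$. Fix $0<a<b$ and let $\kappa=b^2/a^2$.

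**Definition 1.** (Heteroscedastic noise model) An HNM on a DAG $\mathcal G$ with parent sets $\pi_n$ is given by
$$X_n=f_n(X_{\pi_n})+\sigma_n(X_{\pi_n})E_n,\qquad n=1,\dots,N,$$
where the $E_n$ are independent standard Gaussians, $f_n$ and $\sigma_n$ are Borel, $a\le\sigma_n\le b$, and $\mathbb E\|X\|^2<\infty$. Parent sets are taken to be minimal.

**Network models:** A *network* is a one-hidden-layer sigmoid network with bias terms. A *network HNM* uses the ICDH architecture,
$$f_n=W_n^{(2)}H_n(x),\qquad \sigma_n=\operatorname{ReLU}\big(W_n^{(3)}H_n(x)\big)+e^{W^{(3)}_{n0}},$$
where $H_n$ is a shared sigmoid layer. Every network HNM is identifiable among all Gaussian HNMs. We check this elementary fact in Appendix A.

### Problem statement

A *predictor* $g=(g_1,\dots,g_N)$ comes with an ordering of the variables, and each $g_n$ is a square-integrable Borel function of the variables before $n$. Any DAG with fitted means gives a predictor, under any of its topological orders. A variable is *misplaced* if it comes before one of its true parents. An order with no misplaced variable is *causal*.

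Write $R_n=X_n-g_n(X)$. Up to an affine transformation, the population objective of Phase II with the exact variances is
$$F(g)=\frac1N\sum_{n=1}^N\mathbb E\left[\frac{R_n^2}{\sigma_n^2(X_{\pi_n})}\right].\tag{1}$$
The true means give $F(f)=1$.

**A first failure:** Let $X_1=E_1$ and $X_2=\sigma(X_1)E_2$, with $\sigma$ bounded and strictly increasing. One hidden unit suffices. Since $\operatorname{Cov}(X_1,X_2^2)>0$, the regression $\mathbb E[X_1\mid X_2]$ is not constant. The reversed predictor $g_2=0$, $g_1=\mathbb E[X_1\mid X_2]$ has
$$F(g)=1-\tfrac12\operatorname{Var}\mathbb E[X_1\mid X_2]<1.$$

To find the full extent of this effect, we record everything that a loss such as (1) can see.

**Definition 2.** (Residual profile) The profile of an HNM and a predictor is the following law on $\mathbb R\times[a,b]$:
$$\frac1N\sum_{n=1}^N\operatorname{Law}\big(R_n,\sigma_n(X_{\pi_n})\big).$$

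We compare profiles in the Wasserstein distance $W_2$. Convergence in $W_2$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth (Villani 2009, Chapter 6).

### Attainable residual profiles

For a law $\mu$ of a pair $(R,S)\in\mathbb R\times[a,b]$ with $\mathbb ER^2<\infty$, let
$$\Gamma(\mu)=h(R)-h_0-\mathbb E\log S,\qquad \mathcal M=\{\mu:\Gamma(\mu)\ge0\}.$$

**Theorem 1.** (Attainable profiles) *The $W_2$-closure of the set of all profiles, over all $N$, is $\mathcal M$. Every element of $\mathcal M$ is already a limit of profiles of network HNMs with network predictors.*

The proof is in Appendix B. The inequality $\Gamma\ge0$ says that taking residuals cannot destroy entropy. It involves only the two marginals of $\mu$. The substance of the theorem is that *nothing* constrains the dependence between residual and scale, although in the causal order each true residual is exactly Gaussian given its scale.

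### The sharp price of freezing

A wrong graph does best when large residuals meet large frozen variances. The relevant constant is the Shtarkov sum of the scale family,
$$Z=\int_{\mathbb R}\max_{a\le s\le b}\varphi_s(r)\,dr=1+\frac{\log\kappa}{\sqrt{2\pi e}}.\tag{2}$$
Let $\mathrm{TC}(g)=\sum_nh(R_n)-h(R_1,\dots,R_N)$ be the total correlation of the residuals.

**Theorem 2.** (Sharp ratio)

1. *For every HNM and every predictor with $K$ misplaced variables,*
$$F(g)\ \ge\ \max\left\{Z^{-2K/N},\ e^{2\,\mathrm{TC}(g)/N}Z^{-2}\right\}.$$
2. *For every $\varepsilon\in(0,1)$ there are a network HNM and a network predictor $g$ of the same width with $F(g)<Z^{-2(1-\varepsilon)}$. On this HNM, every predictor that scores at least as well as $g$ misplaces more than $(1-\varepsilon)N$ variables.*

*In particular, the infimum of $F$ over all HNMs and predictors is $Z^{-2}$.*

The proof is in Appendix C. Rescaling a variable leaves (1) unchanged, so the bounds only require each variance to vary by at most a factor κ across observations.

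| κ | 1.1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $Z^{-2}$ | 0.955 | 0.733 | 0.412 | 0.224 |

*Table 2: The worst-case loss of a wrong graph. The truth has loss 1.*

**When Phase II is reliable:** The proof of part 1 also covers κ = 1, where it gives the familiar bound $F\ge1$. For κ > 1, it shows that Phase II rejects every order whose predictors all have $\mathrm{TC}(g)>N\log Z$.

**Inconsistency:** On the HNM of part 2, population Phase I returns the exact variances when started at the true weights. A globally solved Phase II then discards the true order. More data does not help. Restrict the weights to any compact set containing those of $g$. By the uniform law of large numbers, with probability tending to one, every empirical minimizer has $F<Z^{-2(1-\varepsilon)}$ and so misplaces more than $(1-\varepsilon)N$ variables.

### Other losses

One could replace $r^2/s^2$ in (1) by another loss $\ell(r,s)$. Call $\ell$ *calibrated* if
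$$\mathbb E\,\ell(sE+c,s)\ge\mathbb E\,\ell(sE,s)\quad\text{for all }c\in\mathbb R,\ s\in[a,b],$$
where $E\sim\mathcal N(0,1)$. This says that the true mean is optimal when the order is known. It holds whenever $\ell$ is a nondecreasing function of $|r|$ for each $s$. Examples include the absolute, Huber and Student-$t$ losses and the β-NLL loss of Seitzer et al. (2022).

**Theorem 3.** (No loss is safe) *Let $\ell$ be continuous, calibrated and of at most quadratic growth in $r$, uniformly in $s$. Suppose $\ell(\cdot,s)$ is nonconstant for some $s$. Then there is a network HNM on which some network predictor has strictly smaller loss $\sum_n\mathbb E\,\ell(R_n,\sigma_n)$ than every predictor with a causal order.*

The proof is in Appendix D.

## Two-phase iteration without a fixed point

We now let the variances be re-estimated. Consider the population iteration with unrestricted functions. Like ICDH, it starts from an unweighted least-squares fit.

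- **Phase I:** Given a predictor $g$, set $v_n=\mathbb E[R_n^2\mid\text{variables before }n]$. This minimizes the Gaussian negative log-likelihood for the given means.
- **Phase II:** Replace $g$ by a predictor $g'$, with any order, that minimizes $\sum_n\mathbb E[(X_n-g_n')^2/v_n]$.

**Theorem 4.** (Cycling) *Let $X$ and $E$ be independent standard Gaussians, $p=\mathbb P(|X|>4)$, and*
$$Y=\begin{cases}E,&|X|\le4,\\ p^{-1/2}\big(\operatorname{sign}(X)+E\big),&|X|>4.\end{cases}$$
*This HNM is identifiable. The iteration has no fixed point and alternates forever between $X\to Y$ and $Y\to X$. The negative log-likelihood after Phase I strictly increases in every second round.*

The proof is in Appendix E.

**Convergence analysis:** Yin et al. (2024) argue that their loss decreases monotonically. The argument assumes that Phase I can do at least as well as the previous variances. Once Phase II changes the graph, those variances need not be functions of the new parents, so they need not be feasible. Theorem 4 shows that this step can fail even with infinite data and exact optimization.

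## Conclusion

The guarantee for least squares with known variances does not extend to variances that depend on the parents. With frozen scales, a wrong order is limited only by conservation of entropy, and the resulting loss ratio is the inverse square of a Shtarkov sum. The remedy is structural: the scale used to score a variable should be computed from its predecessors in the *candidate* order. The Gaussian score is then a normalized likelihood, which the true distribution optimizes.

## Appendix A. Identifiability of Network HNMs

**Lemma 1.** *Suppose an HNM has continuous bounded $f_n$ and $\sigma_n$. Then any Gaussian HNM with the same law, with or without bounds on its scales, has the same DAG.*

*Proof.* Let $j$ be last in a topological order of the second model. Then $X_j$ is Gaussian given the other variables. Let $p$ be the continuous joint density. The function $\log p$ is quadratic in $x_j$ for almost all values of the other coordinates, and hence for all values.

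In the first model, put
$$D(x)=\sum_{k:\,j\in\pi_k}\log\varphi_{\sigma_k}(x_k-f_k).$$
The difference $\log p-D$ is quadratic in $x_j$, so $D$ is a polynomial in $x_j$. It is also bounded in $x_j$, and therefore does not depend on $x_j$.

Suppose $j$ has children in $\mathcal G$, and let $k$ be the last one in a causal order. The coefficients of $x_k^2$ and $x_k$ in $D$ are $-1/(2\sigma_k^2)$ and $f_k/\sigma_k^2$. Thus neither $\sigma_k$ nor $f_k$ depends on $x_j$, contradicting minimality.

So $j$ is a sink in both models. Deleting it and repeating shows that the order is causal for $\mathcal G$. The two models have the same conditional laws along this order, and hence the same minimal parent sets. ∎

## Appendix B. Proof of Theorem 1

### Necessity

The map $x\mapsto x-g(x)$ is a composition of coordinate shears, so it is a bijection that preserves Lebesgue measure. Therefore
$$h(R_1,\dots,R_N)=h(X)=Nh_0+\sum_n\mathbb E\log\sigma_n.$$
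Let $(R,S)$ follow the profile. By concavity and subadditivity of entropy,
$$h(R)\ge\frac1N\sum_nh(R_n)\ge\frac1Nh(X)=h_0+\mathbb E\log S.$$
Moreover,
$$\Gamma(\mu)=\tfrac12\mathbb ER^2-\tfrac12-\mathbb E\log S-\mathrm{KL}\big(\operatorname{Law}(R)\,\|\,\mathcal N(0,1)\big)$$
is upper semicontinuous in $W_2$. Hence $\mathcal M$ is closed.

### Sufficiency

We arrange the variables in blocks. The means and scales of each block encode a description of the previous block. The predictor decodes these descriptions from last to first.

**Step 1: Reduction.** Let $\mu\in\mathcal M$. Multiplying $R$ by $1+\eta$ increases $\Gamma$ by $\log(1+\eta)$. Rounding $S$ down to a finite grid in $[a,b]$ does not decrease $\Gamma$. Both changes can be made arbitrarily small in $W_2$. We may therefore assume that $\Gamma(\mu)>0$ and that $S$ takes finitely many values. Let $q_s$ be a finite-valued density of $R$ given $S=s$.

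**Step 2: Choice of rates.** Let $C\sim\mathcal N(0,L^2)$ and $E\sim\mathcal N(0,1)$ be independent of each other and of $(R,S)$. Set
$$U=(C,S),\qquad Y=C+SE,\qquad G=Y-R.$$
Here $U$ represents the true mean and scale, $Y$ the observed variable, and $G$ its prediction.

Given $U=u=(c,s)$, the pair $(Y,G)$ has density $p(y,g\mid u)=\varphi_s(y-c)\,q_s(y-g)$. Let $p(y,g)=\mathbb E\,p(y,g\mid U)$, and let $p_G>0$ be the density of $G$. Define
$$\imath_1(u,y,g)=\log\frac{q_s(y-g)}{p_G(g)},\qquad \imath_2(u,y,g)=\log\frac{p(y,g\mid u)}{p(y,g)},$$
with $\imath_2=-\infty$ where $p(y,g)=0$.

Write $V=\operatorname{Var}(SE-R)$, and let $H(S)$ be the discrete entropy of $S$. Then
$$h(R\mid S)\ge h(R)-H(S),\qquad h(Y,G)=h(Y,R)\ge h(R)+h(C),$$
$$h(C)\le h(G)\le h(C)+\tfrac12\log(1+V/L^2).$$
The bound on $h(Y,R)$ uses $h(Y\mid R)\ge h(Y\mid R,S,E)=h(C)$. Second moments bound all these entropies from above. Thus $\imath_1$ and $\imath_2$ are integrable at $(U,Y,G)$. Their means are the mutual informations
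$$I_1=h(G)-h(R\mid S),\qquad I_2=h(Y,G)-h_0-\mathbb E\log S-h(R\mid S).$$
It follows that
$$I_2-I_1\ge\Gamma(\mu)-\tfrac12\log(1+V/L^2).$$
Fix $L$ so that the right side is positive, and fix rates $I_1<\rho_1<\rho<\rho_2<I_2$. Since $I_1\ge0$, we have $\rho>0$.

Fix $\delta>0$ and let $D=\mathbb EG^2+1$. For a block length $k$, call a triple $(\mathbf u,\mathbf y,\mathbf g)$ of length-$k$ sequences *good* if
$$\sum_i\imath_1(u_i,y_i,g_i)\le k\rho_1,\qquad \sum_i\imath_2(u_i,y_i,g_i)\ge k\rho_2,\qquad \|\mathbf g\|^2\le kD,$$
and the empirical law of the pairs $(y_i-g_i,s_i)$ is within $\delta$ of $\mu$ in $W_2$. By the law of large numbers, $k$ independent copies of $(U,Y,G)$ are good with probability tending to one.

**Step 3: The HNM.** Fix an integer $B$ and let $Q=\lceil e^{k\rho}\rceil$. For $j\le B$ and $m\le Q$, independently draw length-$k$ words
$$\mathbf U^j(m)=\big(\mathbf C^j(m),\mathbf S^j(m)\big)\quad\text{and}\quad\mathbf G^j(m),$$
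with i.i.d. entries distributed as $U$ and $G$, respectively. Put $m_0=1$. For $j=1,\dots,B$, define a block of $k$ variables by
$$\mathbf X^j=\mathbf C^j(m_{j-1})+\mathbf S^j(m_{j-1})\odot\mathbf E^j,$$
where $\mathbf E^j$ is fresh standard Gaussian noise and $\odot$ is the entrywise product. Let $m_j$ be the least $m$ for which $(\mathbf U^j(m_{j-1}),\mathbf X^j,\mathbf G^j(m))$ is good, or $1$ if there is none.

A final block transmits $m_B$. Let $A=8ae^\rho$. By comparing volumes, a maximal $4a\sqrt k$-separated subset of the ball of radius $A\sqrt k$ in $\mathbb R^k$ has at least $(A/4a)^k\ge Q$ points. Choose $\mathbf z(1),\dots,\mathbf z(Q)$ among them and set
$$\mathbf X^{B+1}=\mathbf z(m_B)+a\mathbf E^{B+1}.$$

For fixed words, $m_j$ is a Borel function of the first $j$ blocks. We have therefore defined an HNM on $N=(B+1)k$ variables whose means and scales take finitely many values.

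**Step 4: The predictor.** Order the blocks from last to first. Predict $\mathbf X^{B+1}$ by zero, and let $\hat m_B$ index the point $\mathbf z(m)$ nearest to it. For $j=B,\dots,1$, do the following.

- Predict $\mathbf X^j$ by $\mathbf G^j(\hat m_j)$ if its squared norm is at most $kD$, and by zero otherwise.
- Let $\hat m_{j-1}$ be the least $m$ that passes the test
$$\sum_i\imath_2\big(U_i^j(m),X_i^j,G_i^j(\hat m_j)\big)\ge k\rho_2,\tag{3}$$
or $1$ if there is none.

The prediction of block $j$ uses only blocks $j+1,\dots,B+1$. So this is a predictor, and it takes finitely many values.

**Step 5: Error probability.** In this step, probabilities include the random words. The index $m_{j-1}$ is independent of the words and noise of block $j$. Hence $(\mathbf U^j(m_{j-1}),\mathbf X^j)$ consists of $k$ independent copies of $(U,Y)$ and is independent of all the $\mathbf G^j(m)$.

*A good word exists.* Let $\alpha(\mathbf u,\mathbf y)$ be the probability that $(\mathbf u,\mathbf y,\mathbf g)$ is good when $\mathbf g$ has density $\prod_iq_{s_i}(y_i-g_i)$. By Step 2, $\mathbb E\alpha\to1$. On good triples,
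$$\prod_ip_G(g_i)\ge e^{-k\rho_1}\prod_iq_{s_i}(y_i-g_i).$$
So each word $\mathbf G^j(m)$ independently completes a good triple with conditional probability at least $e^{-k\rho_1}\alpha$. The probability that none does is at most
$$\mathbb P(\alpha<\tfrac12)+\exp\big(-\tfrac12e^{k(\rho-\rho_1)}\big)\to0.$$

*No wrong index passes.* Consider (3) with $m_j$ in place of $\hat m_j$, and condition on $m_{j-1}$. For $m\ne m_{j-1}$, the word $\mathbf U^j(m)$ is independent of $(\mathbf X^j,\mathbf G^j(m_j))$. For all $y$ and $g$ we have $\mathbb E\,e^{\imath_2(U,y,g)}\le1$. By Markov's inequality and a union bound, some wrong index passes with probability at most $Qe^{-k\rho_2}\to0$.

*Decoding succeeds.* We have $\hat m_B=m_B$ whenever $\|\mathbf E^{B+1}\|<2\sqrt k$, which has probability tending to one. If $\hat m_j=m_j$ and the triple of block $j$ is good, then $m_{j-1}$ passes (3). Backward induction shows that, for fixed $B$, the event
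$$\Omega=\{\text{all $B$ triples are good, and }\hat m_j=m_j\text{ for }1\le j\le B\}$$
has probability tending to one as $k\to\infty$.

**Step 6: The profile.** Let $\mathbf R^j$ be the residuals of block $j$, and let $\hat\mu^j$ be the empirical law of its residual–scale pairs. The independent coupling gives
$$W_2^2(\hat\mu^j,\mu)\le2\|\mathbf R^j\|^2/k+2\mathbb ER^2+b^2.$$

For $j\le B$, the left side is at most $\delta^2$ on $\Omega$. Also $\|\mathbf R^j\|^2/k\le2\|\mathbf X^j\|^2/k+2D$. This is uniformly integrable in $k$, because $\|\mathbf X^j\|^2/k$ is an average of independent copies of $Y^2$. Thus the contribution of $\Omega^c$ vanishes. For the final block, $\mathbb E\|\mathbf R^{B+1}\|^2/k\le A^2+a^2$.

Given the words, the profile $\mu_k$ is the conditional expectation of $\frac1{B+1}\sum_j\hat\mu^j$. By convexity of $W_2^2$,
$$\limsup_{k\to\infty}\mathbb E\,W_2^2(\mu_k,\mu)\le\delta^2+\frac{2(A^2+a^2)+2\mathbb ER^2+b^2}{B+1}.$$
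The numerator depends on neither $\delta$ nor $B$. Take $\delta$ small, then $B$ large, then $k$ large. Some deterministic choice of words gives a profile as close to $\mu$ as desired.

**Step 7: Networks.** Fix such an HNM and predictor. We use the following case of Theorem 2.1 of van Nuland (2024): *every continuous function on $\mathbb R^d$ that vanishes at infinity is a uniform limit, on all of $\mathbb R^d$, of one-hidden-layer sigmoid networks.* Constants are also networks.

Let $\psi:\mathbb R^d\to[-1,1]$ be Borel. By Lusin's theorem it is the almost-everywhere limit of compactly supported continuous functions $\psi_i$ with values in $[-1,1]$. Approximate $(1-1/i)\psi_i$ by a network with uniform error below $1/i$. These networks take values in $(-1,1)$ and converge to $\psi$ almost everywhere. By an affine change, the same holds for any nondegenerate bounded interval.

Apply this to each $f_n$, $g_n$ and $\sigma_n-a$, as functions of their permitted inputs. The approximations of $\sigma_n-a$ take values in $(0,b-a)$, so the ReLU leaves them unchanged. Set $e^{W^{(3)}_{n0}}=a$. Concatenate the hidden units for mean and scale into one shared layer, and pad all networks to a common width. This gives network HNMs and network predictors.

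Their joint densities converge almost everywhere to the original density. If $c$ bounds all the means, the densities are dominated by
$$\prod_na^{-1}\exp\big(-(|x_n|-c)_+^2/(2b^2)\big).$$
The predictors are uniformly bounded. By dominated convergence, the integral of every continuous function of at most quadratic growth against the profile converges. This is convergence in $W_2$. ∎

## Appendix C. Proof of Theorem 2

Let $\bar\varphi(r)=\max_{a\le s\le b}\varphi_s(r)$. The maximum is attained at $s^*(r)=\min\{b,\max\{a,|r|\}\}$. Integrating over $|r|\le a$, $|r|\ge b$ and the remaining region gives
$$Z=\mathbb P(|E|\le1)+\mathbb P(|E|\ge1)+2\int_a^b\frac{dr}{r\sqrt{2\pi e}},$$
which proves (2).

**Part 1.** The residuals have densities, so $\lambda=\sqrt{F(g)}$ is positive. Let $\Lambda$ be any set containing all misplaced variables. With $r_n=x_n-g_n(x)$, define
$$q_n(x)=\begin{cases}\varphi_{\lambda\sigma_n(x)}(r_n),&n\notin\Lambda,\\[2pt] \bar\varphi(r_n/\lambda)/(\lambda Z),&n\in\Lambda.\end{cases}$$
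Each $q_n$ is a conditional density of $x_n$ given its predecessors in the order of $g$. Hence $q=\prod_nq_n$ is a probability density, and
$$q\ge Z^{-|\Lambda|}\prod_n\varphi_{\lambda\sigma_n}(r_n).$$
For the true density $p$, it follows that
$$\mathrm{KL}(p\|q)\le|\Lambda|\log Z+N\log\lambda-\frac N2+\frac{NF(g)}{2\lambda^2}=|\Lambda|\log Z+\frac N2\log F(g).$$

Taking $\Lambda$ to be the set of misplaced variables and using $\mathrm{KL}\ge0$ gives the first bound. If $\Lambda$ contains every variable, the residuals are independent under $q$. Then $\mathrm{KL}(p\|q)\ge\mathrm{TC}(g)$, which gives the second bound.

**Part 2.** Let $R_0$ have density $\bar\varphi/Z$, and let $S=s^*(R_0)$. Integration over the same three regions gives
$$\mathbb E[R_0^2/S^2]=\big(\mathbb E[E^2]+Z-1\big)/Z=1.$$
Since $\bar\varphi(R_0)=\varphi_S(R_0)$, we obtain $h(R_0)=\log Z+h_0+\mathbb E\log S$.

Put $R=R_0/Z$. The law of $(R,S)$ has $\Gamma=0$ and $\mathbb E[R^2/S^2]=Z^{-2}$. By Theorem 1, there are network HNMs and network predictors with $F\to Z^{-2}$. As $Z>1$, one of them has $F<Z^{-2(1-\varepsilon)}$. By part 1, any predictor with such a score has $K>(1-\varepsilon)N$. ∎

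## Appendix D. Proof of Theorem 3

Let $\ell_0(s)=\mathbb E\,\ell(sE,s)$, which is continuous in $s$. In a causal order, $E_n$ is independent of the predecessors of $n$, and these include its parents. By calibration, every predictor with a causal order has loss at least $\sum_n\mathbb E\,\ell_0(\sigma_n)$. By Theorem 1, it suffices to find $\mu\in\mathcal M$ with $\int(\ell-\ell_0)\,d\mu<0$.

Choose $s_1$ with $\ell(\cdot,s_1)$ nonconstant. Since $s_1E$ has full support and $\ell$ is continuous, there is a bounded open interval on which $\ell(\cdot,s_1)<\ell_0(s_1)$. Let $\nu$ be the law with $S=s_1$ and $R$ uniform on this interval. Then $\Gamma(\nu)$ is finite and $\int(\ell-\ell_0)\,d\nu<0$.

Choose $s_2\in[a,b]$ with $s_2\ne s_1$. Let $\mu_0$ be the law of $(SE,S)$, where $S$ is uniform on $\{s_1,s_2\}$ and independent of $E$. Then $\int(\ell-\ell_0)\,d\mu_0=0$, and
$$\Gamma(\mu_0)=h(SE)-h(SE\mid S)>0,$$
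because $SE$ and $S$ are dependent.

The functional $\Gamma$ is concave. So $\mu=(1-t)\mu_0+t\nu$ lies in $\mathcal M$ for small $t>0$, and it has $\int(\ell-\ell_0)\,d\mu<0$. ∎

## Appendix E. Proof of Theorem 4

Let $J=\operatorname{sign}(X)\mathbf 1\{|X|>4\}$. The true mean of $Y$ is $f=p^{-1/2}J$, and we write $\sigma(X)$ for its true scale. Put
$$m=\mathbb E[X\mid X>4],\qquad u=\mathbb E[X\mid Y],\qquad w=\operatorname{Var}(X\mid Y).$$
The standard Mills ratio bounds give $4<m<4.25$ and $p<7\cdot10^{-5}$. Direct calculation gives
$$\mathbb Ef^2=1,\qquad\mathbb E[f^2/\sigma^2]=p,\qquad\operatorname{Var}Y=3-p,\qquad\operatorname{Cov}(X,Y)=m\sqrt p.$$

By the Cauchy–Schwarz inequality,
$$\mathbb Eu^2\ge m^2p/(3-p)>p.\tag{4}$$

Given $J$, the variables $X$ and $Y$ are independent. Hence $u=m\,\mathbb E[J\mid Y]$, so $\mathbb Eu^2\le m^2p$, and also $w\ge\min_j\operatorname{Var}(X\mid J=j)$. Each of the three conditional densities of $X$ given $J$ is bounded by $m$. A density bounded by $m$ has variance at least $1/(12m^2)$. Therefore
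$$\mathbb E[u^2/w]\le12m^4p<0.28<1/(3-p).\tag{5}$$

Call $(g_X,g_Y)=(0,f)$ the *forward state* and $(u,0)$ the *backward state*. Unweighted least squares returns one of them. The law of $(X,Y)$ is invariant under a joint sign change, and all weights below are even. So the optimal constant for the first variable of an order is always zero.

**From the forward state,** Phase I gives the variances $(1,\sigma^2(X))$. The best value of Phase II in the order $(X,Y)$ is $2$. In the order $(Y,X)$, the unique optimum is the backward state, with value
$$(1-\mathbb Eu^2)+(1+p)<2$$
by (4).

**From the backward state,** Phase I gives the variances $(w,3-p)$. The best value in the order $(Y,X)$ is $2$. In the order $(X,Y)$, the unique optimum is the forward state, with value
$$\big(1+\mathbb E[u^2/w]\big)+\big(1-1/(3-p)\big)<2$$
by (5). The iteration therefore alternates.

At a fixed point, each weight would be a function of the predecessors of its variable. The optimal means would then be the conditional means. So a fixed point would be one of the two states, and neither is fixed.

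Finally, the density of $X$ given $Y=y$ is $\varphi_1(x)$ times a function of $J$. It is Gaussian only if that function is constant. This fails for a set of $y$ of positive probability, since $J$ and $Y$ are dependent. Hence no backward Gaussian HNM has this law, and the model is identifiable. The forward state with its Phase I variances reproduces the true law, and the backward state does not. By Gibbs' inequality, the backward state has strictly larger negative log-likelihood. ∎

## Appendix F. Limitations

The constant in Theorem 2 is a worst case over all dimensions. Our construction needs many variables and wide networks, and we do not determine the best constant for fixed size, in-degree or width. The results concern global minimizers of the unpenalized Phase II objective, so they do not contradict the empirical gains reported for ICDH with a local solver. Theorem 4 uses unrestricted regression functions and a large variance ratio. We do not claim a cycle for networks of fixed width.
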